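# Minimax Optimal Unsupervised Weights for Concatenated Meta Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted concatenation is a simple way of merging pretrained word embeddings into a meta-embedding. Bollegala [2022] bounded its pairwise inner-product (PIP) loss and chose the weights by minimising the bound. However, weights chosen in this way can be arbitrarily worse than the best ones. We sharpen the bound, and then give unsupervised weights whose squared PIP loss exceeds that of the *best possible* weights only by an explicit additive term. The guarantee holds for arbitrary fixed sources, with no assumption on rank or eigengaps. For low-rank signal matrices we determine the smallest achievable excess, including its constant:
$$(1+o(1))\,\beta_{2\alpha}^2\,K\left(\frac{\pi\sigma\sqrt n}{2\log(nK/D)}\right)^{4\alpha}.$$
Here $n$ is the vocabulary size, $K$ the total dimensionality, $D$ the number of weights, $\sigma$ the noise level, $\alpha$ the embedding exponent and $\beta_{2\alpha}$ Bernstein's constant. The formula covers source-weighted, dimension-weighted and matrix-weighted concatenation.

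## 1 Introduction

Word embeddings trained by different algorithms on different corpora retain different information about words. Meta-embedding learning combines such *source* embeddings without retraining them. Concatenation is a strong baseline for this task, and it benefits from weighting the sources [Yin and Schütze, 2016].

Bollegala [2022] studied the choice of weights through the PIP loss [Yin and Shen, 2018] between the concatenation and an ideal embedding. The main theorem of that paper assigns a block of the ideal spectrum to each source and bounds the loss by a bias term and several variance terms. The bound is minimised by matching the spectrum of each source to its block. The ideal spectrum is then estimated from an unlabelled corpus.

This leaves three questions open. How close is the bound to the loss? Can we compete with the weights that minimise the loss itself, given only a noisy signal matrix? If so, what is the smallest price that any method must pay? We answer these questions in the Gaussian noise model that the earlier work uses for estimation.

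**Contributions:**

- We give an exact bias-variance decomposition and an upper bound derived from it (Theorem 1). For every choice of weights, this bound is at most the earlier one, once an error in the latter is repaired. It can vanish where the earlier bound is arbitrarily large.
- We propose unsupervised weights and prove a finite-sample bound in terms of the minimum true loss, with leading constant one (Theorem 2).
- Our main result determines the minimax excess loss up to a factor $1+o(1)$ for three weighting schemes (Theorem 3). Its lower bound applies to all methods of choosing weights.

By comparison, spectrum matching has unbounded worst-case excess loss. Fitting dimension weights to a signal matrix denoised by any fixed shrinkage function loses a factor of order $(\log n)^{4\alpha}$ (Proposition 1).

## 2 Related Work

Yin and Shen [2018] introduced the PIP loss and bounded it for a single embedding by a telescoping argument. Bollegala [2022] extended that argument to concatenations, and Luo et al. [2023] used the loss to train meta-sense embeddings. Bollegala and O'Neill [2022] survey the area. We know of no earlier guarantee relative to the best concatenation weights.

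Cristianini et al. [2001] and Cortes et al. [2012] learn combinations of kernels by aligning them with a target. Our fitting step is a least-squares problem of this kind. The difficulty here is that the target is a nonsmooth function of an unobserved matrix. Chatterjee [2015], Gavish and Donoho [2017] and Lolas and Ying [2021] estimate a noisy matrix, or a function of it, by shrinking its spectrum.

Fan et al. [2019] aggregate eigenspaces computed from separate samples. Baharav et al. [2025] find asymptotically optimal weights for stacking singular vectors when the rank is fixed. Both estimate a shared subspace under a statistical model for the sources. Our sources are arbitrary and their dimensionality may grow.

Lepski et al. [1999] estimate nonsmooth functionals by estimating smooth approximations without bias, and obtain lower bounds by matching moments. Cai and Low [2011] found in this way that Bernstein's constant governs the estimation of the $\ell_1$ norm of a bounded Gaussian mean. Thépaut and Verzelen [2021] applied the approach to Schatten norms and obtained logarithmic gains over plug-in estimators. We follow this general strategy. We also borrow the device of cancelling Gaussian noise with imaginary noise from the literature on measurement error [Stefanski, 1989; Novick and Stefanski, 2002]. Our main new tool is an information inequality derived from the rotations that fix the sources (Lemma 6). Together with a matching variance bound, it yields the constant $\pi/2$ and the dependence on $nK/D$.

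## 3 Meta-Embedding by Weighted Concatenation

We are given $N$ fixed sources $E_j\in\mathbb R^{n\times k_j}$ of full column rank, over a vocabulary of $n\ge2$ words. Let $K=\sum_jk_j\le n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 3.1 Two Conventions

**First**, embeddings are compared through $\mathrm{PIP}(E)=EE^\top$. The PIP loss between $E$ and $\hat E$ is $\|EE^\top-\hat E\hat E^\top\|_F$.

**Second**, the ideal embedding comes from a symmetric signal matrix $M=\sum_{i=1}^n\lambda_iu_iu_i^\top$, with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Its columns are the nonzero vectors $|\lambda_i|^\alpha u_i$. We fix $\alpha\in(0,1)$, the usual value being $1/2$. With $p=2\alpha$ and $f(x)=|x|^p$, the ideal PIP matrix is
$$F=f(M),\qquad\text{with eigenvalues }\ell_i=|\lambda_i|^p .$$

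### 3.2 Source-, Dimension- and Matrix-weighted Concatenation

A weighted concatenation is $\hat E=[E_1C_1,\dots,E_NC_N]$. Its PIP matrix is linear in the matrices $C_jC_j^\top$, which together have $D$ free parameters. We consider three schemes.

| Scheme | $C_j$ | $D$ |
|---|---|---|
| source-weighted (SW) | multiple of the identity | $N$ |
| dimension-weighted (DW) | diagonal | $K$ |
| matrix-weighted (MW) | any $k_j\times k_j$ matrix | $\sum_jk_j(k_j+1)/2$ |

The first two are those of Bollegala [2022]. As in the weight formulas of that paper, no normalisation is imposed. In each scheme the attainable PIP matrices form a closed convex cone $\mathcal C$. The *excess loss* of $\hat A\in\mathcal C$ is
$$\mathcal E(\hat A)=\|F-\hat A\|_F^2-\min_{A\in\mathcal C}\|F-A\|_F^2 .$$
We write $n_*=nK/D$ for the number of entries of $\hat E$ per parameter. Note that $1<n_*\le n^2$.

### 3.3 Bias-Variance Decomposition

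We first recall the earlier bound, which concerns DW. Suppose that $E_j$ has columns $\mu_{j,i}^\alpha v_{j,i}$, with $v_{j,1},\dots,v_{j,k_j}$ orthonormal. Put $w_{j,i}=(C_j)_{ii}^2\,\mu_{j,i}^{2\alpha}$. Split the first $K$ ideal pairs $(\ell_i,u_i)$ into consecutive blocks $(\ell_{j,i},u_{j,i})_{i\le k_j}$, and set $\ell_{j,k_j+1}=0$. The bound is
$$\mathcal B_0=\Big(\sum_{i>K}\ell_i^2\Big)^{1/2}+\sum_{j}\Big(\sum_i(\ell_{j,i}-w_{j,i})^2\Big)^{1/2}+\sum_{j,i}(\ell_{j,i}-\ell_{j,i+1})\Big\|\sum_{a\le i}\big(u_{j,a}u_{j,a}^\top-v_{j,a}v_{j,a}^\top\big)\Big\|_F .\tag{1}$$

This is a repaired form of Theorem 1 of Bollegala [2022]. We have indexed the directions within blocks and ended each telescoping sum at zero. The printed version ends at the next ideal eigenvalue, and it can fail. For example, take $k_1=k_2=1$, $\ell=(1,1,1,0,0)$, sources $u_4,u_5$ and unit weights. The loss is $\sqrt5$, while the printed bound is $\sqrt2$.

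We avoid assigning blocks altogether. In any of the three schemes, let
$$A_j=\mathrm{PIP}(E_jC_j),\qquad a_j=(u_i^\top A_ju_i)_{i\le n},\qquad A_j^\perp=A_j-\sum_ia_{j,i}u_iu_i^\top .$$

**Theorem 1.** *For all weights,*
$$\|F-\mathrm{PIP}(\hat E)\|_F^2=\underbrace{\Big\|\ell-\sum_ja_j\Big\|^2}_{\text{bias}}+\underbrace{\Big\|\sum_jA_j^\perp\Big\|_F^2}_{\text{directional variance}}\le\ \mathcal B^2:=\Big\|\ell-\sum_ja_j\Big\|^2+\Big(\sum_j\|A_j^\perp\|_F\Big)^2 .\tag{2}$$
*Moreover, $\mathcal B$ is the minimum of $\|F_0\|_F+\sum_j\|F_j-A_j\|_F$ over all decompositions $F=F_0+\dots+F_N$ into matrices that are diagonal in the basis $(u_i)$. In the setting of (1), $\mathcal B\le\mathcal B_0$.*

*Proof.* See Appendix A. ∎

In the setting of (1), we have $a_{j,i}=\sum_aw_{j,a}(u_i^\top v_{j,a})^2$ and $\|A_j^\perp\|_F^2=\|w_j\|^2-\|a_j\|^2$. Thus $\mathcal B$ also depends only on spectra and on the angles between each source and the ideal embedding.

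The gain can be arbitrarily large. Let $M$ have rank four, and let two sources have directions $(u_1,u_3)$ and $(u_2,u_4)$. Suitable weights give $\mathcal B=0$, whereas $\mathcal B_0\ge\sqrt2\,\ell_2$ for all weights. The weights that minimise $\mathcal B_0$ have true loss $\sqrt2(\ell_2-\ell_3)$.

Theorem 1 is elementary. The harder task is to choose the weights when $M$ is unknown.

### 3.4 Estimating the Ideal PIP Matrix

Following Yin and Shen [2018] and Bollegala [2022], we split an unlabelled corpus in half and obtain $\tilde M_1=M+Z_1$ and $\tilde M_2=M+Z_2$. Here $Z_1,Z_2$ are independent, identically distributed, centred symmetric Gaussian matrices. Put
$$Y=\tfrac12(\tilde M_1+\tilde M_2)=M+Z,\qquad Z'=\tfrac12(\tilde M_1-\tilde M_2).$$
Then $Z'$ is an observed independent copy of $Z$. We assume that
$$\operatorname{Var}\langle Z,B\rangle\le2\sigma^2\|B\|_F^2\quad\text{for all symmetric }B,\tag{3}$$
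for a known $\sigma$, and we write $s=\sigma\sqrt n$. The entries may be correlated and may have unequal, unknown variances. We call the noise *white* if equality holds in (3). This is the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $\sigma^2$. Treating the sources as fixed means that they were trained independently of this noise.

With $c_p=\frac2\pi\Gamma(1+p)\sin\frac{\pi p}2$, we have $f(x)=c_p\int_0^\infty(1-\cos tx)\,t^{-1-p}dt$. Removing the frequencies above $\tau$ gives the entire function
$$g_\tau(z)=\frac{c_p}{p}\tau^{-p}+c_p\int_0^\tau(1-\cos tz)\,t^{-1-p}\,dt .$$
We apply it as a matrix function and fit the weights by least squares:
$$\tau=\frac{\log n_*}{8s},\qquad T=\operatorname{Re}\,g_\tau(Y+\mathrm iZ'),\qquad \hat A=\operatorname*{argmin}_{A\in\mathcal C}\|T-A\|_F .\tag{4}$$
The last step is nonnegative least squares for SW and DW, and a semidefinite program for MW.

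**Theorem 2.** *Assume (3). For every symmetric $M$, all sources and each of the three schemes, the concatenation $\hat E$ given by (4) satisfies*
$$\mathbb E\|F-\mathrm{PIP}(\hat E)\|_F^2\le\min_{A\in\mathcal C}\|F-A\|_F^2+11K\Big(\frac{8\sigma\sqrt n}{\log(nK/D)}\Big)^{4\alpha}+60D\sigma^2\|M\|^{4\alpha-2},$$
*where the last term is omitted if $\alpha\le1/2$.*

*Proof.* See Appendix B. ∎

By Theorem 1, the first term is at most the minimum of $\mathcal B^2$ over the weights. For DW it is therefore at most the minimum of $\mathcal B_0^2$.

### 3.5 The Minimax Excess Loss

Bernstein's constant is
$$\beta_p=\inf\Big\{\sup_{x\in\mathbb R}\big||x|^p-g(x)\big|:\ g\text{ entire of exponential type at most }1\Big\}.$$
It is positive and finite for $0<p<2$ [Bernstein, 1938; Lubinsky, 2007], and $\beta_1=0.280169\ldots$ [Varga and Carpenter, 1985].

Let $\mathcal M_d$ be the set of symmetric matrices of rank at most $d$. If $\alpha>1/2$, we also require $\|M\|\le s\sqrt{n_*}$. A *rule* is any measurable, possibly randomised, choice of weights from the sources, $\sigma$, $\tilde M_1$ and $\tilde M_2$.

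**Theorem 3.** *Let the noise be white, and let all sources have the same dimensionality $k$. Let $n\to\infty$, with $N,k,d,\sigma$ depending on $n$ in any way such that $K\log n=o(d)$ and $d=o(n)$. Then, for each of SW, DW and MW,*
$$\inf_{\text{rules}}\ \sup_{\text{sources}}\ \sup_{M\in\mathcal M_d}\mathbb E\,\mathcal E(\hat A)=(1+o(1))\,\beta_{2\alpha}^2\,K\Big(\frac{\pi\sigma\sqrt n}{2\log(nK/D)}\Big)^{4\alpha}.\tag{5}$$

*Proof.* See Appendix C. ∎

The constant is attained by a refinement of (4). For $\alpha=1/2$, the right side of (5) is $(0.1936\ldots+o(1))\,K\sigma^2n/\log^2(nK/D)$. Enlarging the class of signal matrices preserves the lower bound. Hence, for $\alpha\le1/2$, equal source dimensionalities and $K\log n=o(n)$, the remainder in Theorem 2 is optimal up to a constant factor over all symmetric $M$.

## 4 Comparisons

### 4.1 Effect of the Weighting Scheme

Passing from SW to DW to MW enlarges $\mathcal C$, so the best attainable loss can only decrease. Theorem 3 gives the worst-case cost of learning the extra parameters. The three values of $n_*$ are $nk$, $n$ and $2n/(k+1)$. If $k=n^{\gamma+o(1)}$ with $0\le\gamma<1$, the minimax excess losses are asymptotically in the ratio
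$$(1+\gamma)^{-4\alpha}\ :\ 1\ :\ (1-\gamma)^{-4\alpha}.$$
In particular, at $\alpha=1/2$, DW has less than four times the minimax excess loss of SW, although it has $k$ times as many parameters.

### 4.2 Comparisons with Earlier Rules

Spectrum matching uses the corpus only through the eigenvalues of $Y$ and a noise estimate computed from $Z'$. A natural alternative is to shrink the eigenvalues of $Y$ and fit the weights to the resulting matrix. Neither approach attains (5).

**Proposition 1.** *Let the noise be white with $s=1$, and let $V=[E_1,\dots,E_N]$ have orthonormal columns.*

*(a) Suppose that $2K\le n$ and that a rule uses the corpus only through $Z'$ and the eigenvalues of $Y$. For every $\lambda>0$ there is an $M$ of rank $K$ and norm $\lambda$ with $\mathbb E\,\mathcal E\ge K\lambda^{4\alpha}/4$.*

*(b) Let $K=o(n)$, and fix a locally bounded function $\eta$ with finitely many discontinuities. There are $c>0$ and $\theta\in(-1,1)$ such that, at $M=\theta VV^\top$, the least-squares DW fit to $\eta(Y)$ has $\mathbb E\,\mathcal E\ge cK$ for all large $n$.*

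*Proof.* See Appendix D. ∎

## 5 Conclusion

We sharpened the PIP bound for weighted concatenation, gave unsupervised weights that compete with the best ones, and found the exact asymptotic minimax excess loss. The analysis assumes Gaussian noise that is independent of the sources. Sources trained on the same corpus as $Y$ are not covered. The convergence in (5) may be slow, and we have not evaluated the weights on downstream tasks.

## 6 Ethical Considerations

This work is theoretical and uses no data. A small PIP loss means that the meta-embedding reproduces the word associations of the reference corpus, including any social biases among them. Our guarantees say nothing about fairness.

# Appendix

## A Proof of Theorem 1

In the basis $(u_i)$, the matrix $F-\sum_jA_j$ has diagonal $\ell-\sum_ja_j$ and off-diagonal part $-\sum_jA_j^\perp$. Pythagoras' theorem and the triangle inequality give (2).

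Let $F_j$ have diagonal $b_j$ in this basis, so that $\sum_{j=0}^Nb_j=\ell$. The vectors $(b_0,0)$ and $(b_j-a_j,\|A_j^\perp\|_F)$ in $\mathbb R^{n+1}$ have norms $\|F_0\|_F$ and $\|F_j-A_j\|_F$. Their sum has norm $\mathcal B$. Hence $\mathcal B\le\|F_0\|_F+\sum_j\|F_j-A_j\|_F$.

Equality holds for $b_0=0$ and $b_j=a_j+t_j(\ell-\sum_la_l)$, where $(t_j)$ is the probability vector proportional to $(\|A_j^\perp\|_F)$. If these norms all vanish, any probability vector will do.

Finally, take $F_j=\sum_i\ell_{j,i}u_{j,i}u_{j,i}^\top$ for $j\ge1$, and let $F_j'=\sum_i\ell_{j,i}v_{j,i}v_{j,i}^\top$. Then $\|F_0\|_F$ and $\sum_j\|F_j'-A_j\|_F$ are the first two terms of (1). Summation by parts, as in Yin and Shen [2018], gives
$$F_j-F_j'=\sum_i(\ell_{j,i}-\ell_{j,i+1})\sum_{a\le i}\big(u_{j,a}u_{j,a}^\top-v_{j,a}v_{j,a}^\top\big).$$
The triangle inequality now yields $\mathcal B\le\mathcal B_0$. ∎

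## B Proof of Theorem 2

We begin with a version of the standard inequality for least squares over a convex set.

**Lemma 1.** *Let $T$ be a random symmetric matrix with $\mathbb ET=g(M)$, where $\sup_{\mathbb R}|g-f|\le\varepsilon$. Suppose that $\operatorname{Var}\langle T,B\rangle\le v$ for all symmetric $B$ with $\|B\|_F=1$. Then the projection $\hat A$ of $T$ onto $\mathcal C$ satisfies $\mathbb E\,\mathcal E(\hat A)\le K\varepsilon^2+Dv$.*

*Proof.* Let $\mathcal P$ be the projection onto the span of $\mathcal C$, which has dimension at most $D$. For $A\in\mathcal C$ we have $\langle\hat A-T,\hat A-A\rangle\le0$. Therefore
$$\|F-\hat A\|_F^2-\|F-A\|_F^2\le2\langle T-F,\hat A-A\rangle-\|\hat A-A\|_F^2\le\|\mathcal P(T-F)\|_F^2 .$$
The expectation of the right side is at most $\|\mathcal P(g(M)-F)\|_F^2+Dv$.

Let $P$ be the projector onto the span of all source columns. Every $A\in\mathcal C$ satisfies $A=PAP$. Hence $\|\mathcal P(g(M)-F)\|_F\le\|P(g(M)-F)P\|_F\le\sqrt K\varepsilon$. ∎

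We now bound $\varepsilon$ and $v$ for the matrix $T$ in (4).

**Bias.** We have
$$f(x)-g_\tau(x)=-c_p\int_\tau^\infty\cos(tx)\,t^{-1-p}dt .\tag{6}$$
Since $\frac2\pi\sin\frac{\pi p}2\le\min(p,2-p)$, we have $c_p\le p$ and $c_p/(2-p)\le\Gamma(1+p)\le2$. In particular, $\sup_{\mathbb R}|f-g_\tau|\le\tau^{-p}$.

The law of $Z+\mathrm iZ'$ is invariant under multiplication by $e^{\mathrm i\theta}$. The matrix function $g_\tau$ is entire and grows at most exponentially. Averaging over $\theta$ and using the mean value property gives $\mathbb E\,g_\tau(M+Z+\mathrm iZ')=g_\tau(M)$.

**Derivative.** For $x>0$,
$$g_\tau'(x)=c_px^{p-1}\int_0^{\tau x}u^{-p}\sin u\,du .$$
As $u^{-p}$ is decreasing, the integral lies between $0$ and $\min(\tau x,\pi)^{2-p}/(2-p)$. For $p\le1$ this gives $|g_\tau'(x)|\le\pi\tau^{1-p}$. For $p>1$ it gives $|g'_\tau(x)|\le\pi|x|^{p-1}$, because $\Gamma(1+p)\pi^{2-p}$ is log-convex and at most $\pi$ at $p=1,2$.

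Let $\mathrm dg_\tau$ be the derivative of the matrix function, with the operator norm induced by $\|\cdot\|_F$. In an eigenbasis of $Y$, the map $\mathrm dg_\tau(Y)$ multiplies entries by divided differences of $g_\tau$. Its norm is therefore at most $\sup_{|x|\le\|Y\|}|g_\tau'(x)|$.

Put $z=\|Z'\|$. For $u\ge0$, the Dyson series gives $\|e^{\pm\mathrm iu(Y+\mathrm iZ')}-e^{\pm\mathrm iuY}\|\le e^{uz}-1$. The derivative of $X\mapsto e^{\mathrm itX}$ is
$$\Delta\mapsto\mathrm i\int_0^te^{\mathrm iuX}\Delta\, e^{\mathrm i(t-u)X}du .$$
So the derivatives of $\cos(tX)$ at $Y+\mathrm iZ'$ and at $Y$ differ by at most $t(e^{tz}-1)$. For $t\le\tau$, convexity bounds this by $t^2(e^{\tau z}-1)/\tau$. Integrating,
$$\|\mathrm dg_\tau(Y+\mathrm iZ')-\mathrm dg_\tau(Y)\|\le2\tau^{1-p}(e^{\tau z}-1).$$
For $p>1$ we also have $\|Y\|^{p-1}\le\|M\|^{p-1}+\tau^{1-p}e^{\tau\|Z\|}$. Thus, in all cases,
$$\|\mathrm dg_\tau(Y+\mathrm iZ')\|\le\pi\tau^{1-p}\big(e^{\tau\|Z\|}+e^{\tau\|Z'\|}\big)+\pi\|M\|^{p-1}\mathbf 1_{p>1}.\tag{7}$$

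**Variance.** For unit vectors $x,y$, condition (3) gives $\operatorname{Var}(x^\top Zx-y^\top Zy)\le4\sigma^2\|x-y\|^2$. By the Sudakov–Fernique inequality, the largest eigenvalue of $\pm Z$ has mean at most $2s$. Gaussian concentration then gives
$$\mathbb Ee^{2\tau\|Z\|}\le2e^{4\tau s+4\sigma^2\tau^2}\le2.3\sqrt{n_*},$$
because $4\sigma^2\tau^2\le\log^2n/(4n)\le e^{-2}$.

By the Gaussian Poincaré inequality we may take $v=2\sigma^2\,\mathbb E\|\mathrm dg_\tau(Y+\mathrm iZ')\|^2$. Now use (7), the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$, and the identity $D\sigma^2\tau^2=K\log^2n_*/(64n_*)$. We obtain
$$Dv\le4.3\,K\tau^{-2p}\,\frac{\log^2n_*}{\sqrt{n_*}}+60D\sigma^2\|M\|^{2p-2}\mathbf 1_{p>1}.\tag{8}$$
Since $\log^2x/\sqrt x\le16/e^2$ for $x\ge1$, Lemma 1 proves the theorem. ∎

## C Proof of Theorem 3

By scaling we take $s=1$. We must show that the minimax excess loss is asymptotic to $K\beta_p^2(\pi/(2\log n_*))^{2p}$. The hypotheses imply $n_*\to\infty$. Below, $C$ denotes constants that may depend on $p$ and on choices made before letting $n\to\infty$, but not on $n$, $M$ or the sources. We write $\operatorname{sinc}z=\sin z/z$.

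### C.1 Two Preliminary Lemmas

For a polynomial $P$ on complex symmetric matrices, define
$$P^\diamond(Z)=\mathbb E_{Z'}P(Z+\mathrm iZ'),\qquad\|P\|_\diamond^2=\mathbb E|P^\diamond(Z)|^2 .$$
In orthonormal coordinates, $\diamond$ sends monomials to products of Hermite polynomials. This gives three standard facts.

- Homogeneous polynomials of different degrees have orthogonal images.
- $\|P\|_\diamond^2=\mathbb E|P(X)|^2$ for $X=(Z+\mathrm iZ')/\sqrt2$. This is the Bargmann isometry.
- For symmetric $\Delta$, the Hermite recurrence reads
$$\big(\langle\Delta,\cdot\rangle P\big)^\diamond(Z)=\langle\Delta,Z\rangle P^\diamond(Z)-\tfrac2n\,\partial_\Delta P^\diamond(Z).\tag{9}$$

**Lemma 2.** *Let $P(X)$ be a product of $t$ traces of the form $\operatorname{tr}(B_1XB_2X\cdots B_aX)$, with $m$ factors $X$ in total. Suppose that one of the $m$ coefficient matrices is $R_0$ and all the others equal $R$. Then*
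$$\|P\|_\diamond^2\le(2m)^t\,\frac{\|R_0\|_F^2}{n}\prod_{l=1}^{m-1}\frac{\|R\|_F^2+2l\|R\|^2}{n}.$$

*Proof.* Write $P(X)=\sum_{\mathbf i\in[n]^{2m}}\mathcal A(\mathbf i)\prod_lX_{i_{2l-1}i_{2l}}$. Here $\mathcal A(\mathbf i)$ is a product of entries of the coefficient matrices, one for each edge of a perfect matching $\gamma$ of the $2m$ index slots.

Let $\mathcal H$ be the group of slot permutations that preserve the matching $\{\{2l-1,2l\}\}_l$. The matrix $X=(Z+\mathrm iZ')/\sqrt2$ satisfies $\mathbb EX_{ab}X_{cd}=0$ and $\mathbb EX_{ab}\bar X_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/n$. Wick's formula gives
$$\|P\|_\diamond^2=n^{-m}\sum_{h\in\mathcal H}\sum_{\mathbf i}\mathcal A(\mathbf i)\overline{\mathcal A(\mathbf i\circ h)} .$$

The inner sum is a product of traces, one for each of the $c$ alternating cycles of $\gamma\cup h\gamma$. In each cycle, mark one matrix from $\mathcal A$ and one from $\bar{\mathcal A}$, choosing $R_0$ and $\bar R_0$ where they occur. Bound marked matrices in Frobenius norm and the others in operator norm. The inner sum then has modulus at most
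$$\|R_0\|_F^2\,x^{c-1}y^{m-c},\qquad x=\|R\|_F^2,\quad y=\|R\|^2 .$$

An element of $\mathcal H$ that preserves $\gamma$ is determined by the image of one slot from each trace. So each matching $\gamma'$ equals $h\gamma$ for at most $(2m)^t$ elements $h$. Finally,
$$\sum_{\gamma'}x^{c-1}y^{m-c}=\prod_{l=1}^{m-1}(x+2ly),$$
where $\gamma'$ ranges over all perfect matchings and $c$ counts the cycles of $\gamma\cup\gamma'$. This follows by induction on $m$. The last slot is matched either to its $\gamma$-partner, which closes a cycle, or to one of $2m-2$ other slots. In the second case we contract its $\gamma$-edge, which leaves $c$ unchanged. ∎

For $0<\theta\le1$, let $h_\theta=f-g_\theta$. By (6), it belongs to the space $C_0(\mathbb R)$ of continuous functions vanishing at infinity. Let $\mathcal V\subset C_0(\mathbb R)$ consist of the real-valued functions $\int_{-1}^1e^{\mathrm itx}a(t)\,dt$ with $a\in L^1$.

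**Lemma 3.** *The uniform distance from $h_\theta$ to $\mathcal V$ is $\beta_p$.*

*Proof.* For $b\in\mathcal V$, the function $g_\theta+b$ has type at most one. So the distance is at least $\beta_p$.

Conversely, let $g$ nearly attain $\beta_p$. We may take it real on $\mathbb R$. Then $b_0=g-g_\theta$ has type at most one and is bounded on $\mathbb R$. Consider the operator that sends $b$ to $b((1-\epsilon)x)\operatorname{sinc}(\epsilon x)$. It does not increase uniform norms, and it sends $b_0$ into $\mathcal V$ by the Paley–Wiener theorem. Its value at $h_\theta$ tends uniformly to $h_\theta$ as $\epsilon\to0$. Hence the distance is at most $\sup|h_\theta-b_0|=\sup|f-g|$. ∎

### C.2 Upper Bound

When $M$ has low rank, the variance is governed by the size of the approximating function on a disc of radius just above one. The next lemma reduces that size by approximating a conformal map from the disc to a strip.

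**Lemma 4.** *Fix $b\in\mathcal V$ and $\rho>1$. There are entire functions $q=q_\tau$, for $\tau\ge1$, that are real on $\mathbb R$ and satisfy:*

*(i) $\sup_{x\in\mathbb R}|q(x)-b(\tau x)|\to0$ as $\tau\to\infty$;*

*(ii) $|q(z)|\le Ce^{\pi\rho^2\tau/4}$ for $|z|\le\rho$;*

*(iii) $|q(z)|\le Ce^{C\tau|\operatorname{Im}z|}/(1+|z|^2)$ for all $z$.*

*Proof.* On $|z|\le\rho$, the imaginary part of $\rho^2\operatorname{artanh}(z/\rho^2)$ is strictly smaller than $\pi\rho^2/4$ in modulus. The same is then true of
$$\Psi(z)=\psi\big(a\sin(z/a)\big),$$
where $\psi$ is a sufficiently long Taylor polynomial of that function and $a$ is sufficiently large. The polynomial $\psi$ is odd, has nonnegative coefficients and satisfies $\psi'(0)=1$. Hence $\Psi(x)=x+O(x^3)$ near zero, and $|\Psi(x)|\ge|a\sin(x/a)|$ on $\mathbb R$.

The $j$th Taylor coefficient of $b$ is at most $C/j!$ in modulus. Its Taylor polynomial $b_J$ therefore satisfies $|b(\zeta)-b_J(\zeta)|\le Ce^{e|\zeta|-J}$. Since $\Psi$ is bounded on $\mathbb R\cup\{|z|\le\rho\}$, some $J=O(\tau)$ gives $|b(\tau\Psi)-b_J(\tau\Psi)|\le Ce^{-\tau}$ on that set. Define
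$$q(z)=\operatorname{sinc}^2(z/a)\;b_J\big(\tau\Psi(z)\big).$$

Property (ii) follows from $|b(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. The second factor of $q$ is a trigonometric polynomial in $z/a$ of degree $O(\tau)$, bounded by $C$ on $\mathbb R$. It is thus bounded by $Ce^{C\tau|\operatorname{Im}z|}$, which gives (iii).

For (i) we may replace $b_J$ by $b$. Given $\epsilon>0$, choose $x_0$ such that $|b|\le\epsilon$ outside $(-x_0,x_0)$.

If $|x|\le2x_0/\tau$, then $\tau\Psi(x)-\tau x=O(\tau^{-2})$, and the difference in (i) tends to zero uniformly.

If $|x|>2x_0/\tau$, then $|b(\tau x)|\le\epsilon$. Either $|b(\tau\Psi(x))|\le\epsilon$ as well, or $|a\sin(x/a)|<x_0/\tau$. The latter forces $|x|>\pi a/2$, and then $\operatorname{sinc}(x/a)=O(1/\tau)$. The difference is therefore at most $2\epsilon+o(1)$. ∎

*Proof of the upper bound in (5).* Fix $\rho\in(1,3/2)$ and put
$$\tau=\frac{2\log n_*}{\pi\rho^3},\qquad\theta=\frac{\pi\rho^3}{16}<1 .$$
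Then $\theta\tau$ is the bandwidth used in (4). By Lemma 3, choose $b\in\mathcal V$ with $\sup|h_\theta-b|<\rho\beta_p$. With $q$ from Lemma 4, define
$$g=g_{\theta\tau}+\tau^{-p}q,\qquad T=\mathbb E\big[g(Y+\mathrm iZ')\mid Y\big].$$
Our rule projects $T$ onto $\mathcal C$. The matrix $T$ is real and symmetric, and $\mathbb ET=g(M)$ as in Appendix B. Since $f(x)-g_{\theta\tau}(x)=\tau^{-p}h_\theta(\tau x)$, property (i) gives $\sup|f-g|\le\rho\beta_p\tau^{-p}$ for large $n$.

By Jensen's inequality, (8) also bounds the variance of the $g_{\theta\tau}$ part of $T$. The right side of (8) is $o(K\tau^{-2p})$. Indeed, for $p>1$ its last term is at most $60Kn_*^{p-2}$ on $\mathcal M_d$.

For the $q$ part, let $\|B\|_F=1$ and expand $\operatorname{tr}(Bq(M+X))=\sum_m\phi_m(X)$ into homogeneous polynomials. By Cauchy's estimates, $\sum_m|\phi_m(X)|$ grows at most exponentially in $X$. We may therefore apply $\diamond$ term by term, and the variance in question is $\sum_{m\ge1}\|\phi_m\|_\diamond^2$. With $R_z=(zI-M)^{-1}$, the resolvent expansion gives
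$$\phi_m(X)=\frac1{2\pi\mathrm i}\oint q(z)\operatorname{tr}\big(R_zBR_z\,X(R_zX)^{m-1}\big)\,dz .$$
By (iii), the contour can be opened into two unbounded curves of bounded height, one on each side of the real axis. We apply Minkowski's inequality and Lemma 2, with $R_0=R_zBR_z$ and $R=R_z$.

*Case $m\le\sqrt n$.* Use the boundary of $\{|z|<\rho\}\cup\{|\operatorname{Im}z|<y_0\}$. For a small enough constant $y_0$, properties (ii) and (iii) give $\int|q|\,|dz|\le Ce^{\pi\rho^2\tau/4}$. On this contour,
$$\|R_z\|\le1/y_0,\qquad\|R_z\|_F^2\le n/\rho^2+d/y_0^2 .$$
Since $d=o(n)$, each factor of the product in Lemma 2 is at most $1/\rho$ for large $n$. Hence
$$\|\phi_m\|_\diamond^2\le C\,\frac mn\,\rho^{-m}e^{\pi\rho^2\tau/2}=C\,\frac mn\,\rho^{-m}\,n_*^{1/\rho}.$$

*Case $m>\sqrt n$.* Use the lines $\operatorname{Im}z=\pm(2+2m/n)$. Each factor is now at most $1/4$, so
$$\|\phi_m\|_\diamond^2\le C\,\frac mn\,4^{-m}e^{C\tau(1+m/n)} .$$
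As $\tau=O(\log n)$, these terms sum to $o(1/n)$.

Thus $D\sum_{m\ge1}\|\phi_m\|_\diamond^2\le CKn_*^{1/\rho-1}=o(K)$. The variance of a sum of two terms is at most twice the sum of their variances, so Lemma 1 gives
$$\mathbb E\,\mathcal E\le(\rho^2\beta_p^2+o(1))\,K\tau^{-2p},$$
uniformly in the sources and in $M\in\mathcal M_d$. Now let $\rho\downarrow1$. ∎

### C.3 Lower Bound

Fix $r\in(0,1)$. We first construct two spectral distributions that have nearly equal moments but different $f$-integrals. We then show that the corpus carries little information about how they are mixed.

**Lemma 5.** *There are probability measures $\nu_+,\nu_-$ on $[-r,r]$, each with $O(\log n_*)$ atoms, and a number $\delta=o(n_*^{-1/2})$, such that*
$$\Big|\int x^j\,d(\nu_+-\nu_-)\Big|\le\delta r^j\quad(j\ge0),\qquad\kappa:=\frac12\int f\,d(\nu_+-\nu_-)=(\beta_p+o(1))\Big(\frac{\pi r^3}{2\log n_*}\Big)^p .$$

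*Proof.* By Lemma 3 and the Hahn–Banach theorem, there is a signed measure $\xi$ of total variation one that annihilates $\mathcal V$ and has $\int h_{1/2}\,d\xi=\beta_p$. Its Fourier transform vanishes on $[-1,1]$. In particular, its positive and negative parts $\xi^\pm$ each have mass $1/2$.

Let $H\ge1$, and let $\varphi$ be holomorphic and bounded on the closed strip $|\operatorname{Im}z|\le H$. We claim that
$$\Big|\int\varphi\,d\xi\Big|\le2(1+H)e^{-H}\sup_{|\operatorname{Im}z|\le H}|\varphi(z)| .\tag{10}$$
By the Poisson formula for the strip, $\varphi$ on $\mathbb R$ is the convolution of $\frac12(\varphi(\cdot+\mathrm iH)+\varphi(\cdot-\mathrm iH))$ with an even kernel $P_H$. The Fourier transform of $P_H$ is $\operatorname{sech}(Ht)$, which is convex on $[1,\infty)$. Replace it on $[0,1]$ by its tangent at $1$, and extend evenly. By Pólya's criterion, the result is the Fourier transform of a positive measure $P_H'$, whose mass is at most $2(1+H)e^{-H}$. Comparing Fourier transforms gives $P_H*\xi=P_H'*\xi$, and (10) follows.

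Put $H=\log n_*/(2r)$ and $\Theta=4H/\pi$. Let $\nu_\pm$ be the images of $2\xi^\pm$ under $y\mapsto r^2\tanh(y/\Theta)$. We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. So (10) bounds the difference of the $j$th moments by $4(1+H)e^{-H}r^{2j}$, and $(1+H)e^{-H}=o(n_*^{-1/2})$.

The function $\omega(z)=(\tanh z/z)^p$ is holomorphic for $|\operatorname{Im}z|<\pi/2$, and
$$\kappa=(r^2/\Theta)^p\int\big(h_{1/2}(y)+g_{1/2}(y)\big)\,\omega(y/\Theta)\,d\xi(y).$$
The $h_{1/2}$ part of the integral tends to $\beta_p$ by dominated convergence. For the other part, the inequality $|1-\cos tz|\le\min(2,t^2|z|^2)e^{t|\operatorname{Im}z|}$ gives
$$|g_{1/2}(z)|\le C(1+|z|)^pe^{|\operatorname{Im}z|/2}.$$
Also $|\omega(z/\Theta)|\le C(1+|z|/\Theta)^{-p}$ for $|\operatorname{Im}z|\le H$. By (10), this part is at most $C\Theta^p(1+H)e^{-H/2}\to0$ in modulus. This proves the formula for $\kappa$.

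Finally, let $J=\lceil\log n_*/\log(1/r)\rceil$. By Carathéodory's theorem, each of $\nu_\pm$ can be replaced by a probability measure on $[-r^2,r^2]$ with at most $J+2$ atoms, the same first $J$ moments and the same $f$-integral. For $j>J$, the moments differ by at most $2r^{2j}\le2r^j/n_*$. ∎

Let $V\in\mathbb R^{n\times K}$ have orthonormal columns, and let $\mathcal G$ be the group of orthogonal matrices $O$ with $OV=V$. Call a function $\Phi$ *invariant* if $\Phi(OYO^\top)=\Phi(Y)$ for all $O\in\mathcal G$.

**Lemma 6.** *Let $M$ be symmetric with $\|M\|\le r$. Let $Q\in\mathbb R^{n\times K}$ satisfy $\|Q\|_F\le1$ and $\|V^\top M^jQ\|_F\le\delta r^j$ for all $j\ge0$. Suppose that an orthogonal projector $\Pi$ of rank $n'\ge\sqrt r\,n$ annihilates $M$, $V$ and $Q$. Put $\Omega=QV^\top-VQ^\top$ and $[M,\Omega]=M\Omega-\Omega M$. Then every bounded invariant $\Phi$ satisfies*
$$\big|\partial_{[M,\Omega]}\,\mathbb E\Phi(M+Z)\big|\le C\big(\sqrt n\,\delta+n^{-1/2}\big)\big(\mathbb E\Phi(M+Z)^2\big)^{1/2},$$
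*where the derivative is taken in $M$ and $C$ depends only on $r$.*

*Proof.* Normalise so that $\mathbb E\Phi(M+Z)^2=1$. For a polynomial $P$, put $\mathcal L(P)=\mathbb E[\Phi(M+Z)P^\diamond(Z)]$. Then $|\mathcal L(P)|\le\|P\|_\diamond$.

*Step 1: an identity from invariance.* Let $\Xi$ be antisymmetric with $\Xi V=0$, so that $O_t=e^{t\Xi}\in\mathcal G$. By the invariance of $\Phi$ and of the law of $Z$,
$$\mathcal L(P)=\mathbb E\big[\Phi(O_tMO_t^\top+Z)\,P^\diamond(O_t^\top ZO_t)\big].$$
Take the argument of $\Phi$ as the integration variable and differentiate at $t=0$. The density of $Z$ is proportional to $e^{-n\|Z\|_F^2/4}$, and $\diamond$ commutes with orthogonal conjugation. Using (9), we get
$$\mathcal L\big(\partial_{[\Xi,X]}P\big)=\tfrac n2\,\mathcal L\big(\langle[\Xi,M],X\rangle P\big),\tag{11}$$
where $X$ is the variable of the polynomial.

*Step 2: a recursion.* For vectors or $n\times K$ matrices $U,B$, define
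$$\chi_m(U,B)=\operatorname{tr}\big(U^\top X(\Pi X)^{m-1}B\big),\qquad t_m=\operatorname{tr}\big((\Pi X)^m\big).$$
Let $u,y\in\ker\Pi$ with $V^\top u=0$, and let $e$ be a unit vector in the range of $\Pi$. Apply (11) with $\Xi=ue^\top-eu^\top$ and $P=\chi_m(e,y)$. We have
$$\langle[\Xi,M],X\rangle=-2(Mu)^\top Xe,\quad e^\top\Xi=-u^\top,\quad\Xi y=-(u^\top y)e,\quad[\Pi,\Xi]=-(eu^\top+ue^\top).$$
The product rule gives
$$\partial_{[\Xi,X]}P=-\chi_m(u,y)+(u^\top y)\chi_m(e,e)-\sum_{a=1}^{m-1}\big(\chi_a(e,e)\chi_{m-a}(u,y)+\chi_a(u,e)\chi_{m-a}(e,y)\big).$$
Sum over $e$ in an orthonormal basis of the range of $\Pi$, using
$$\sum_e\chi_a(e,e)=t_a,\qquad\sum_e\chi_a(u,e)\chi_b(e,y)=\chi_{a+b}(u,y).$$
Then sum over corresponding columns $u,y$ of matrices $U,B$ with $\Pi U=\Pi B=0$ and $V^\top U=0$. The result is
$$(n'+m-1)\,\mathcal L(\chi_m(U,B))=n\,\mathcal L(\chi_{m+1}(MU,B))+\operatorname{tr}(U^\top B)\,\mathcal L(t_m)-\sum_{a=1}^{m-1}\mathcal L\big(t_a\chi_{m-a}(U,B)\big).\tag{12}$$

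*Step 3: iteration.* Let $m\le m_0=\lfloor\sqrt n\rfloor$ and $\|B\|\le1$. Then $\prod_{l<m}(1+2l/n)\le3$. Lemma 2 with $R=\Pi$ gives, for any $U$,
$$\|\chi_m(U,B)\|_\diamond\le C\sqrt{\frac mn}\,\|U\|_F,\qquad\|t_m\|_\diamond\le C\sqrt m,\qquad\|t_a\chi_{m-a}(U,B)\|_\diamond\le\frac{Cm}{\sqrt n}\|U\|_F .\tag{13}$$

The derivative in the lemma equals
$$\tfrac n2\,\mathcal L(\langle[M,\Omega],X\rangle)=n\,\mathcal L(\chi_1(MQ,V))-n\,\mathcal L(\chi_1(Q,MV)).$$
To treat both terms at once, let $(Q_m,B)$ be either $(M^mQ,V)$ or $(M^{m-1}Q,MV)$. Put $\gamma_m=|\mathcal L(\chi_m(Q_m,B))|$ and $U=(I-VV^\top)Q_m$. In both cases $B^\top Q_m=V^\top M^mQ$, and so
$$\|U\|_F\le\|Q_m\|_F\le r^{m-1},\qquad\|U-Q_m\|_F\le\delta r^{m-1},\qquad|\operatorname{tr}(U^\top B)|\le2\sqrt K\,\delta r^{m-1}.$$
Combining (12) and (13) with $K\le n$ and $n/n'\le r^{-1/2}$, we obtain
$$\gamma_m\le r^{-1/2}\gamma_{m+1}+Cm^2r^{m}\big(\delta n^{-1/2}+n^{-3/2}\big)\qquad(m<m_0).$$
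Also $\gamma_{m_0}\le Cr^{m_0}$. Iterating gives
$$\gamma_1\le C(\delta n^{-1/2}+n^{-3/2})+Cr^{m_0/2}.$$
The last term is $O(n^{-3/2})$. Multiplying by $n$ proves the lemma. ∎

*Proof of the lower bound in (5).* Choose sources for which $V=[E_1,\dots,E_N]$ has orthonormal columns. Then
$$\mathcal C=\{V\Sigma V^\top:\Sigma\in\mathcal J,\ \Sigma\succeq0\}.$$
Here $\mathcal J$ is the $D$-dimensional space of block-diagonal matrices whose $k\times k$ blocks are scalar (SW), diagonal (DW) or symmetric (MW).

*Step 1: a family of signal matrices.* List the atoms of $\nu_+$, followed by those of $\nu_-$, on the diagonal of an $L\times L$ diagonal matrix $\Lambda$. Then $L=O(\log n)$. Let $a_\pm\in\mathbb R^L$ hold the square roots of the masses of $\nu_\pm$ in the corresponding positions, and zeros elsewhere. These are unit vectors with disjoint supports.

Fix a $KL$-dimensional subspace of $\mathbb R^n$ containing the range of $V$, and identify it with $\mathbb R^K\otimes\mathbb R^L$. Let $\Pi$ project onto its orthogonal complement. Let $M_0$ equal $I\otimes\Lambda$ on the subspace and zero on the complement. For large $n$ we have $KL\le d$ and $n-KL\ge\sqrt r\,n$.

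For $S\in\mathcal J$ with $\|S\|<1$, choose $K\times K$ matrices $W_\pm$ with $W_\pm^\top W_\pm=(I\pm S)/2$. The matrix
$$\tilde V=W_+\otimes a_++W_-\otimes a_-$$
has orthonormal columns. Choose an orthogonal $O$, equal to the identity on the complement, with $OV=\tilde V$. Put $M(S)=O^\top M_0O\in\mathcal M_d$. Then
$$V^\top f(M(S))V=\frac{I+S}2\int f\,d\nu_++\frac{I-S}2\int f\,d\nu_-=\kappa_0I+\kappa S,\tag{14}$$
where $\kappa_0$ does not depend on $S$.

Two choices of $W_\pm$ differ by orthogonal factors on the left. The corresponding matrices $\tilde V$ therefore differ by an orthogonal factor that commutes with $M_0$. Hence $M(S)$ is determined up to conjugation by $\mathcal G$, and $\mathbb E_S\Phi:=\mathbb E\Phi(M(S)+Z)$ is well defined for bounded invariant $\Phi$. It is smooth in $S$, because the choices can locally be made smoothly.

*Step 2: reduction to estimating $S$.* The matrix (14) is positive semidefinite and lies in $\mathcal J$. By Pythagoras' theorem,
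$$\mathcal E(V\hat\Sigma V^\top)=\kappa^2\|\hat S-S\|_F^2,\qquad\hat S=(\hat\Sigma-\kappa_0I)/\kappa .$$
The same formula holds at every $\mathcal G$-conjugate of $M(S)$.

Project $\hat S$ onto the convex set $\{S\in\mathcal J:\|S\|\le1\}$. Then average it over $Z'$, over the randomness of the rule, and over conjugations of $Y$ by a Haar-distributed element of $\mathcal G$. By convexity, the worst-case risk over these signal matrices does not increase. We may therefore assume that $\hat S$ is an invariant function of $Y$ with $\|\hat S\|_F\le\sqrt K$.

*Step 3: the information bound.* Let $\|S\|\le r$ and $\dot S\in\mathcal J$. Along $S+t\dot S$, choose
$$W_\pm(t)=\big(I\pm\tfrac t2W_\pm^{-\top}\dot SW_\pm^{-1}\big)^{1/2}W_\pm .$$
At $t=0$ its derivative is $\pm\frac14W_\pm^{-\top}\dot S$. Put $Q=O^\top\frac{d}{dt}\tilde V\big|_{t=0}$. Then $\Pi Q=0$, $\|Q\|_F\le C\|\dot S\|_F$, and
$$V^\top M(S)^jQ=\tfrac14\,\dot S\int x^j\,d(\nu_+-\nu_-)\qquad(j\ge0).$$
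In particular $V^\top Q=0$, so $\Omega=QV^\top-VQ^\top$ satisfies $\Omega V=Q$. The map $O\mapsto OV$ is a submersion, so we can choose $O(t)$ with derivative $O\Omega$ at zero. The derivative of $M(S+t\dot S)$ is then $[M(S),\Omega]$. Lemmas 5 and 6, applied after rescaling $Q$, give
$$|\partial_{\dot S}\,\mathbb E_S\Phi|\le\iota\,\|\dot S\|_F\,(\mathbb E_S\Phi^2)^{1/2},\qquad\iota=C(\sqrt n\,\delta+n^{-1/2}).\tag{15}$$
Note that $\iota\sqrt{K/D}\le C(\sqrt{n_*}\,\delta+\sqrt{K/n})\to0$.

*Step 4: averaging over a prior.* We integrate by parts, as in the van Trees inequality [Gill and Levit, 1995]. Let $G$ be a standard Gaussian element of $\mathcal J$ for the Frobenius inner product. For a constant $a>0$, put
$$S=S(G)=r\tanh\big(a\sqrt{K/D}\;G\big)\in\mathcal J .$$
Then $\mathbb ES=0$ and $\|S\|\le r$. The map $G\mapsto S(G)$ is Lipschitz in Frobenius norm, with constant $A=a\sqrt{K/D}$.

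For SW and DW, the expected eigenvalue distribution of $\sqrt{K/D}\,G$ is standard normal. For MW, it is that of a $k\times k$ GOE matrix with off-diagonal variance $1/(k+1)$. These distributions have no atom at zero, and the latter converge to the semicircle law as $k\to\infty$. We can thus choose $a$, depending only on $r$, such that $\mathbb E\|S\|_F^2\ge r^3K$.

Let $u(G)=\mathbb E_{S(G)}\hat S$, let $e_1,\dots,e_D$ be an orthonormal basis of $\mathcal J$, and let $G'$ be an independent copy of $G$. The Gaussian covariance identity [Houdré et al., 1998] states that
$$\operatorname{Cov}(\phi(G),\psi(G))=\int_0^1\mathbb E\big\langle\nabla\phi(G),\nabla\psi\big(tG+\sqrt{1-t^2}\,G'\big)\big\rangle\,dt$$
for smooth functions with bounded gradients. Applied to each coordinate of $u$ and $S$, it gives
$$\mathbb E\langle\hat S,S\rangle=\mathbb E\sum_{i=1}^D\big\langle\partial_{e_i}u(G),\mathcal T_Ge_i\big\rangle,\qquad\mathcal T_G=\int_0^1\mathbb E_{G'}\,\mathrm dS\big(tG+\sqrt{1-t^2}\,G'\big)\,dt .$$
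The linear map $\mathcal T_G$ has norm at most $A$. For fixed $G$, apply (15) with $\Phi=\langle\hat S,\mathcal T_Ge_i\rangle$ and $\dot S=\partial_{e_i}S(G)$. Since $\sum_i\langle\hat S,\mathcal T_Ge_i\rangle^2\le A^2K$, the Cauchy–Schwarz inequality gives
$$|\mathbb E\langle\hat S,S\rangle|\le\iota A^2\sqrt{DK}=a^2K\,\iota\sqrt{K/D}=o(K).$$
Hence $\mathbb E\|\hat S-S\|_F^2\ge(r^3-o(1))K$, uniformly over rules. By Step 2 and Lemma 5, the minimax excess loss is at least
$$(r^{3+6p}-o(1))\,\beta_p^2\,K\Big(\frac{\pi}{2\log n_*}\Big)^{2p}.$$
Letting $r\uparrow1$ completes the proof of Theorem 3. ∎

## D Proof of Proposition 1

(a) Let $V'$ have $K$ orthonormal columns orthogonal to those of $V$. The information used by the rule has the same law under $M=\lambda VV^\top$ and under $M=\lambda V'V'^\top$. The corresponding excess losses of $V\hat\Sigma V^\top$ are $\|\hat\Sigma-\lambda^pI\|_F^2$ and $\|\hat\Sigma\|_F^2$. Their sum is at least $K\lambda^{2p}/2$.

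(b) Let $M=\theta VV^\top$ with $|\theta|<1$, and let $v$ be a column of $V$. Its fitted squared weight is $\max(v^\top\eta(Y)v,0)$, and the best one is $|\theta|^p$. The excess loss is the sum of the squared differences over the columns.

Write $Y$ in an orthonormal basis that begins with $v$. Its first entry tends to $\theta$. The rest of its first column is $N(0,I/n)$ and is independent of the complementary minor. That minor is a GOE matrix plus a perturbation of rank $o(n)$, so its spectral distribution tends to the semicircle law.

Let $m(z)$ be the integral of $(z-x)^{-1}$ against the semicircle law. By the Schur complement formula, for nonreal $z$,
$$v^\top(zI-Y)^{-1}v\to\frac1{z-\theta-m(z)}=\frac{m(z)}{1-\theta m(z)}$$
in probability. Also $\|Y\|\le4$ with probability tending to one. Stieltjes inversion therefore gives
$$v^\top\eta(Y)v\to\zeta(\theta)=\int_{-2}^2\frac{\eta(x)\sqrt{4-x^2}}{2\pi(1-\theta x+\theta^2)}\,dx$$
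in probability. The function $\zeta$ is real analytic on $(-1,1)$, whereas $|\theta|^p$ is not. So $\max(\zeta(\theta),0)\ne|\theta|^p$ for some $\theta$. The $K$ columns contribute equally to $\mathbb E\,\mathcal E$, and Fatou's lemma completes the proof. ∎

## References

- T. Z. Baharav, P. B. Nicol, R. A. Irizarry and R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170, 2025.
- S. N. Bernstein. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1938.
- D. Bollegala. Learning meta word embeddings by unsupervised weighted concatenation of source embeddings. *IJCAI*, 2022. arXiv:2204.12386.
- D. Bollegala and J. O'Neill. A survey on word meta-embedding learning. arXiv:2204.11660, 2022.
- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
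- S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
- C. Cortes, M. Mohri and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 2012.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.
- J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.
- M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*, 2017.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- C. Houdré, V. Pérez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 1998.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
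- P. Lolas and L. Ying. Shrinkage estimation of functions of large noisy symmetric matrices. arXiv:2106.05183, 2021.
- D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constr. Approx.*, 2007.
- H. Luo, Y. Zhou and D. Bollegala. Together we make sense: learning meta-sense embeddings from pretrained static sense embeddings. arXiv:2305.19092, 2023.
- S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 2002.
- L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.
- R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constr. Approx.*, 1985.
- W. Yin and H. Schütze. Learning word meta-embeddings. *ACL*, 2016.
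- Z. Yin and Y. Shen. On the dimensionality of word embedding. *NeurIPS*, 2018.
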